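# Which causal measure can carry a survival curve to any population?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trial with a time-to-event outcome is often generalized by applying its effect to the baseline survival curve of a target population. With the risk difference, the risk ratio, the survival ratio or the odds ratio, the result need not be a survival curve. With the hazard ratio it always is, but it depends on how the target is stratified. We ask whether a measure can avoid both defects while using, at each time, only the follow-up available at that time. We show that such measures exist, and we describe all of them. We then prove that, up to relabeling, exactly one of them also has a null value, respects the ordering of baselines and is insensitive to uninformative follow-up visits. This measure is explicit and reduces to Sheps' switch relative risk when there is one visit. It yields a closed generalization formula, which needs only effect modifiers and the target baseline, and whose error bound does not involve the number of visits.

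## 1. The question of how to report effects over time

A physician who reads a trial wants to know what the treatment would do for patients with a different prognosis. The usual answer keeps the trial's effect and replaces its baseline. The scale on which the effect is measured then determines the prediction.

Colnet, Josse, Varoquaux and Scornet (2023) study this choice for binary and continuous outcomes through two properties. Collapsibility links the effects in strata to the effect in the population. Disentanglement asks, first of all, that fixing the effect leave the baseline unrestricted. They single out the risk difference, but note that it loses this freedom when outcomes are bounded. For binary outcomes, their Russian Roulette model points instead to the risk ratio for benefit and the survival ratio for harm. They leave time-to-event outcomes aside.

Event times bring two further constraints. A survival curve must decrease, which ties together the effects at different times. Follow-up also ends, so the effect at time $t$ cannot use what happens later. We therefore ask: *is there a collapsible measure for survival curves that is compatible with every baseline and does not look ahead?*

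Section 2 gives an example and the main results. Section 3 states the properties we require. Section 4 classifies the solutions and proves that one is canonical. Section 5 turns to generalization. Proofs are in the Appendix. Statements adapted from earlier work carry a reference in their heading.

## 2. Problem setting and key results

### 2.1 Potential outcomes for event times

A *schedule* is a finite increasing sequence of visit dates, numbered $1,\dots,K$. Visit $0$ is randomization. Under treatment $a\in\{0,1\}$, we write $Y^{(a)}=t$ if the event occurs in *period* $t$, between visits $t-1$ and $t$. We write $Y^{(a)}=K+1$ if it has not occurred by visit $K$.

Let $\Delta_K$ be the set of laws on $\{1,\dots,K+1\}$ with positive entries. In the trial, $Y^{(0)}$ and $Y^{(1)}$ have laws $p,q\in\Delta_K$ and survival curves $S_a(t)=\mathbb P[Y^{(a)}>t]$. In the target, $Y^{(0)}$ has law $r\in\Delta_K$ and survival curve $S_0^{\rm T}$. We take these three curves as identified and seek the treated curve $S_1^{\rm T}$ of the target. Throughout, $x^+=\max(x,0)$ and $x^-=\max(-x,0)$.

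### 2.2 Key messages

#### 2.2.1 An illustrative example

Consider an operation with early harm and later benefit. At two visits, the trial has $S_0=(0.90,0.50)$ and $S_1=(0.81,0.63)$. The target consists of two equal strata with baselines $(0.95,0.90)$ and $(0.65,0.50)$, so $S_0^{\rm T}=(0.80,0.70)$.

**Table 1.** Predicted survival under treatment in the target.

| Measure kept fixed | Visit 1 | Visit 2 |
|---|---|---|
| Risk difference (RD) | 0.710 | 0.830 |
| Risk ratio (RR) | 0.620 | 0.778 |
| Survival ratio (SR) | 0.720 | 0.882 |
| Odds ratio | 0.655 | 0.799 |
| SR if harmful, RR if beneficial | 0.720 | 0.778 |
| Hazard ratio, applied to the whole target | 0.640 | 0.604 |
| Hazard ratio, applied within strata | 0.663 | 0.630 |
| **Measure of this paper, applied either way** | **0.720** | **0.675** |

The first five curves increase. The hazard ratio, computed in each period from the increments of the cumulative hazards, gives two different answers.

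#### 2.2.2 Contributions

**Contribution 1: all solutions [Section 4.1].** We classify the measures that avoid both defects (Theorem 1). Each is a rule deciding, at every visit, in which order patients with different untreated event times supply the events of the treated arm.

**Contribution 2: one solution is canonical [Sections 4.2 and 4.3].** Three further requirements leave a single measure, which we call the *running switch ratio* (Theorem 2). None of the three is redundant, and several natural stronger requirements cannot be met.

**Contribution 3: a generalization formula [Section 5].** For this measure,
$$
S_1^{\rm T}(t)=\int_0^{D_t}S_0^{\rm T}\big(u_t(c)\big)\,dc, \tag{1}
$$
where $D_t$ and $u_t$ are computed in the trial:
$$
D_t=\min_{0\le u\le t}\frac{S_1(u)}{S_0(u)},\qquad u_t(c)\in\operatorname*{argmin}_{0\le u\le t}\{S_1(u)-cS_0(u)\}.
$$

### 2.3 Related work

**Binary outcomes.** Using RR for benefit and SR for harm goes back to Sheps (1958). It was formalized as the switch relative risk (van der Laan et al., 2007) and rescaled to $[-1,1]$ by Baker and Jackson (2018). Huitfeldt et al. (2021) study its valid predictions and its collapsibility. The link between collapsibility and affine effect functions, or straight contours, is known (Daniel et al., 2021; Kenah, 2023), and it is the first step of our proof. Farewell et al. (2026) build regression models from transformations of the outcome law.

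**Survival outcomes.** Additive hazard effects are collapsible, unlike hazard ratios (Martinussen and Vansteelandt, 2013), but they constrain the baseline. Two recent papers are closest to ours. Robertson et al. (2026) transport the RR curve, point out that the result need not be monotone, and suggest corrections after the fact. Zhao et al. (2026), extending Richardson et al. (2017), make SR and RR curves variation independent of specially built nuisance parameters. This gives coherent models, but a given ratio curve remains incompatible with some baselines. We obtain variation independence from the baseline curve itself.

**Borrowed ideas.** Quantile matching (Athey and Imbens, 2006) is collapsible and accepts any continuous baseline, but for a harmful treatment it needs the control curve beyond time $t$. Our kernels below extend the transition probabilities of Huitfeldt et al. (2018) and Cinelli and Pearl (2021), and are causal couplings in the sense of Lassalle (2018). Assumption 5 is in the spirit of Chentsov's (1982) invariance under sufficient statistics. The minimization in (1) is the concave-majorant construction of isotonic regression (Barlow et al., 1972).

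## 3. Causal measures for event times and their properties

**Definition 1 (Causal measure).** A measure $\tau$ assigns to each visit $t$ a real number $\tau_t$ that depends only on the dates of the first $t$ visits and on the values of $S_0,S_1$ at those visits. Its *effect curve* is $\tau(p,q)=(\tau_1,\dots,\tau_K)$.

Every measure in Table 1 has this form. The assumptions below are required for every schedule.

**Assumption 1 (Freedom from the baseline; adapted from Colnet et al., 2023).** The map $q\mapsto\tau(p,q)$ is injective, and its range does not depend on $p$.

This combines their injectivity assumption with the first half of their disentanglement. It says that, for all $p,q,r$, exactly one $q'\in\Delta_K$ satisfies $\tau(r,q')=\tau(p,q)$. We call it the *generalized law* $\mathcal G(p,q;r)$. Two measures are *equivalent* if they have the same $\mathcal G$, that is, if their effect curves are relabelings of each other.

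**Assumption 2 (Strict collapsibility; adapted from Greenland et al., 1999).** If two strata have the same effect curve, every mixture of them has that effect curve.

This holds whenever each $\tau_t$ is collapsible in the sense of Colnet et al., meaning an average of stratum effects with weights determined by the baseline. It also holds whenever each $\tau_t$ is logic-respecting, meaning that it lies between the stratum effects.

**Assumption 3 (Null value).** The curve $\tau(p,p)$ does not depend on $p$.

**Assumption 4 (Ordering of baselines).** For a fixed trial, raising the curve $S_0^{\rm T}$ does not lower the generalized survival at any visit.

Deleting visit $t$ merges periods $t$ and $t+1$. Suppose that the events of the merged period divide between its two parts in the same proportions in both arms. The visit then adds no information that distinguishes the arms, and we ask that it not affect the other predictions.

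**Assumption 5 (Uninformative visits).** For all $1\le t<K$ and $C,\varepsilon>0$, there is $\delta>0$ with the following property. If $r\le Cp$ and
$$
\left|\frac{q_t}{q_t+q_{t+1}}-\frac{p_t}{p_t+p_{t+1}}\right|\le\delta,
$$
then deleting visit $t$ from the three input curves changes the generalized survival at the remaining visits by at most $\varepsilon$.

The RD, RR and SR curves satisfy Assumptions 2–5 wherever their predictions are valid. They fail only Assumption 1.

## 4. Separating the effect from the baseline curve

### 4.1 One family of models per measure

Consider the model
$$
S_1(t)=\langle H_t,p\rangle:=\sum_s p_sH_t(s). \tag{2}
$$
One may read $H_t(s)$ as $\mathbb P[Y^{(1)}>t\mid Y^{(0)}=s]$. We set $H_0\equiv1$ and take $H_t(s)$ constant for $s>t$. Both $H_t$ and $H_{t-1}$ can then be viewed as vectors in $[0,1]^{t+1}$.

**Definition 2 (Descent and rule).** A *descent* from a nonzero $h\in[0,1]^{t+1}$ is a set of vectors $g\notin\{0,h\}$ with $0\le g\le h$, such that:

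- any two of them are comparable coordinatewise;
- each number in $(0,\|h\|_1)$ is the coordinate sum of exactly one of them.

A *rule* specifies a descent from $H_0$. For each $H_1$ on it, the rule specifies a descent from $H_1$, and so on. The descent at visit $t$ may depend on $H_1,\dots,H_{t-1}$ and on the first $t$ dates. The sequences obtained in this way are *allowed* by the rule.

**Theorem 1 (Classification).**

1. Given a rule and $p,q\in\Delta_K$, exactly one allowed sequence satisfies (2). The numbers $\tau_t=\|H_t\|_1$ define a measure satisfying Assumptions 1 and 2, with generalized survival $\langle H_t,r\rangle$.
2. Every measure satisfying Assumptions 1 and 2 is equivalent to the measure of exactly one rule.
3. Assumption 3 holds if and only if the rule allows $H_t(s)=\mathbf 1\{s>t\}$. Assumption 4 holds if and only if every allowed $H_t$ is nondecreasing in $s$.

**Corollary 1 (Binary outcomes).** With one visit, Assumptions 1–3 force the switch relative risk, up to equivalence.

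With two or more visits, these three assumptions leave infinitely many rules.

### 4.2 A Russian Roulette with a protection

Let $R_t$ be the smallest risk ratio over the windows of follow-up that end at $t$:
$$
R_t=\min_{0\le u<t}\frac{S_1(u)-S_1(t)}{S_0(u)-S_0(t)}.
$$

**Definition 3 (Running switch ratio).**
$$
\theta_t=\Big(1-\frac{D_t}{D_{t-1}}\Big)-\Big(1-\frac{R_t}{D_t}\Big)^{+}.
$$

**Lemma 1 (Associated model).** For every $p$, the map $q\mapsto\theta(p,q)$ is a bijection from $\Delta_K$ onto $(-1,1)^K$. Its inverse is
$$
S_1(t)=\prod_{u\le t}(1-\theta_u^+)\,\Big(S_0(t)+\sum_{s\le t}p_s\min_{s\le u\le t}\theta_u^-\Big). \tag{3}
$$

Model (3) has a simple reading. In a period with $\theta_t>0$, every treated patient plays a Russian Roulette that fires with probability $\theta_t$. Each patient also draws, once and independently, a uniform variable $U$ on $[0,1]$, and is protected in period $t$ if $U<\theta_t^-$. The event that would have occurred without treatment is postponed until the patient is unprotected. We do not assume that this mechanism is the true one, since every pair of curves can be written as (3).

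If all $\theta_t\ge0$, the model keeps the SR curve fixed. If $\theta_1\le\dots\le\theta_K\le0$, a constant or waning benefit, it keeps the RR curve fixed, with $\mathrm{RR}(t)=1+\theta_t$. In Table 1, $\theta=(0.1,-0.5)$.

### 4.3 Only the running switch ratio has all five properties

**Theorem 2 (Uniqueness).** A measure satisfies Assumptions 1–5 if and only if it is equivalent to the running switch ratio.

The main step shows that these assumptions allow one to delete visit $t$ whenever $q_t/p_t\le q_{t+1}/p_{t+1}$, although Assumption 5 concerns only nearly uninformative visits. An induction then reduces every schedule to the binary case.

The next two results delimit the theorem.

**Proposition 1.** If any one of Assumptions 3, 4 and 5 is removed, uniqueness fails.

**Proposition 2.** Let $\tau$ satisfy Assumptions 1–3.

1. For some trial and target with two visits, deleting the first visit changes the prediction at the second.
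2. The measure $\tau_1$ is not collapsible with weights determined by the baseline.
3. If $\tau_2$ is continuous in $q$, then $\tau_2$ taken alone is not logic-respecting.

Thus Assumption 5 cannot be extended to all visits, and Assumption 2 cannot be replaced by these stronger forms of collapsibility.

## 5. Generalization

### 5.1 The generalized curve and the covariates it needs

**Proposition 3.** The generalized survival under the running switch ratio is given by (1).

Suppose also that $S_0,S_1,S_0^{\rm T}$ are continuous, positive and strictly decreasing on a time interval $[0,t]$. Along schedules ending at $t$ whose mesh tends to zero, the generalized survival converges to (1), with both minima taken over $[0,t]$.

Now let $X$ be baseline covariates, with all conditional outcome laws in $\Delta_K$, and let $X_M$ be a subvector. The following is the analogue for curves of results of Huitfeldt et al. (2019) and Colnet et al. (2023).

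**Corollary 2 (Effect modifiers suffice).** Suppose that the running switch ratio given $X$ is the same function $m(X_M)$ in both populations. Suppose that the target law of $X_M$ is absolutely continuous with respect to its trial law. Then the target's survival under treatment is obtained by applying (1) within levels of $X_M$ and averaging over the target.

The other covariates may be prognostic, shifted and unmeasured.

### 5.2 Stability

Put $w_s=r_s/p_s$ and $\|w\|_{\rm BV}=w_1+\sum_{s=1}^K|w_{s+1}-w_s|$.

**Proposition 4.** Let $\hat S_1^{\rm T}$ be obtained from (1) with inputs $\hat p,\hat q,\hat r\in\Delta_K$. Then
$$
\|\hat S_1^{\rm T}-S_1^{\rm T}\|_\infty\le 4\|w\|_{\rm BV}\big(\|\hat S_0-S_0\|_\infty+\|\hat S_1-S_1\|_\infty\big)+\|\hat S_0^{\rm T}-S_0^{\rm T}\|_\infty .
$$

If $\|w\|_{\rm BV}$ stays bounded, a uniform $n^{-1/2}$ rate for the three input curves therefore passes to the output, however fine the schedule. Estimates with empty periods can first be mixed with an arbitrarily small amount of the uniform law.

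## 6. Conclusion

Valid predictions for every baseline, strict collapsibility and respect for the end of follow-up can be achieved together. Three further properties of the familiar difference and ratio curves then determine the measure. For one visit it is Sheps' recommendation, and for several it is the running switch ratio.

These properties concern the coherence of a scale. Whether a particular effect is stable on that scale remains an empirical question. Proposition 4 controls the generalized curve and not the individual $\theta_t$, which may be noisy on fine schedules. Confidence bands and competing risks are left for future work.

## Appendix: Proofs

### A.1 Theorem 1 and Corollary 1

*Part 1.* The $\ell^1$ distance between comparable vectors is the difference of their coordinate sums. A descent from $h$, indexed by this sum, is therefore a continuous increasing curve with limits $0$ and $h$. Since $p$ is positive, $g\mapsto\langle g,p\rangle$ maps it bijectively onto $(0,\langle h,p\rangle)$.

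As $0<S_1(t)<S_1(t-1)$, induction gives a unique allowed sequence satisfying (2), and $H_t$ uses only the first $t$ visits. Conversely, every allowed sequence turns every baseline into a law in $\Delta_K$. An allowed sequence is determined by its coordinate sums. This proves Assumption 1 and the generalization formula. Assumption 2 follows because (2) is linear in $p$.

*Part 2.* Fix an effect curve $(m_1,\dots,m_t)$. For $r\in\Delta_t$, let $\Phi(r)$ be the unique law with $\tau(r,\Phi(r))=(m_1,\dots,m_t)$. By Assumption 2, $\Phi$ preserves mixtures. Its survival at $t$ is thus $\langle H_t,r\rangle$ for a unique $H_t\in\mathbb R^{t+1}$. By Definition 1 and injectivity, the same formula holds on any extension of the schedule by later visits. Also, $(H_1,\dots,H_t)$ determines $\Phi$, and hence $(m_1,\dots,m_t)$.

Fix $m_1,\dots,m_{t-1}$ and let $m_t$ vary. By Assumption 1, for each $r$ the map $m_t\mapsto\langle H_t,r\rangle$ is a bijection onto $(0,\langle H_{t-1},r\rangle)$. This has three consequences.

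- Letting $r$ approach the vertices of the simplex gives $0\le H_t\le H_{t-1}$.
- Any two values of $H_t$ are comparable. Otherwise their difference has coordinates of both signs and is orthogonal to some positive $r$, contradicting injectivity.
- Taking $r$ uniform shows that the coordinate sums cover $(0,\|H_{t-1}\|_1)$ exactly once, the norm being taken in $\mathbb R^{t+1}$.

The values of $H_t$ therefore form a descent, and we obtain a rule. It is unique because its allowed sequences can be read from $\mathcal G$.

*Part 3.* Assumption 3 says that some allowed sequence acts as the identity. Assumption 4 implies $H_t(s)\le H_t(s+1)$, by moving a little mass of $r$ from $s$ to $s+1$. The converse follows by summation by parts.

*Corollary 1.* The descent from $(1,1)$ contains $(0,1)$. By comparability, it consists of the vectors $(x,1)$ and $(0,x)$. The former give $\mathrm{RR}=1-x$, and the latter give $\mathrm{SR}=x$. ∎

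### A.2 Lemma 1, Proposition 3 and Corollary 2

For $m\in(-1,1)^K$, put $d_t=\prod_{u\le t}(1-m_u^+)$ and
$$
H_t(s)=d_t\min_{s\le u\le t}m_u^-\quad(s\le t),\qquad H_t(s)=d_t\quad(s>t). \tag{4}
$$

*These sequences form a rule.* For $m_t\le0$, we have $H_t(s)=\min\{H_{t-1}(s),d_{t-1}m_t^-\}$ for $s\le t$, and the last coordinate equals $d_{t-1}$. As $m_t$ goes from $-1$ to $0$, the first $t$ coordinates decrease continuously from those of $H_{t-1}$ to zero, coordinate $t$ strictly. As $m_t$ goes from $0$ to $1$, the last coordinate decreases to zero. This is a descent. By Theorem 1, each $(p,q)$ satisfies (2) for exactly one $m$. We show that $m=\theta(p,q)$.

*Positive part.* For $u\le t$ we have $S_1(u)\ge d_uS_0(u)\ge d_tS_0(u)$. Let $j$ be the last $u\le t$ with $m_u>0$, or $j=0$ if there is none. Then $H_j(s)=d_t\mathbf 1\{s>j\}$, so equality holds at $u=j$. Hence
$$
d_t=D_t=S_1(j)/S_0(j),\qquad H_t(s)=0\ \text{ for } s\le j. \tag{5}
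$$
In particular, $m_t^+=1-D_t/D_{t-1}$.

*Negative part.* Fix $c\in(0,D_t)$. For $0\le v\le t$, a term-by-term comparison gives
$$
S_1(v)-cS_0(v)=\sum_sp_s\big[H_v(s)-c\mathbf 1\{s>v\}\big]\ \ge\ \sum_sp_s\min\{H_t(s),D_t-c\}.
$$
Since $H_t$ is nondecreasing, $\{s:H_t(s)<D_t-c\}=\{1,\dots,k\}$ for some $k=k(c)\le t$. We claim equality at $v=k$.

As $H_t(k+1)>0$, we have $k\ge j$ and so $d_k=D_t$. The terms with $s>k$ therefore agree. If $0<k<t$, the inequality $H_t(k)<H_t(k+1)$ gives $m_k^-<m_u^-$ for $k<u\le t$. Thus $H_k(s)=H_t(s)$ for $s\le k$, which is trivial when $k\in\{0,t\}$. This proves the claim. By continuity, for all $c\in[0,D_t]$,
$$
V(c):=\min_{0\le v\le t}\{S_1(v)-cS_0(v)\}=\sum_sp_s\min\{H_t(s),D_t-c\}. \tag{6}
$$

The lines $c\mapsto S_1(v)-cS_0(v)$ have distinct slopes. For all but finitely many $c\in(0,D_t)$, the minimizer is therefore unique and $u_t(c)=k(c)$. Now $t$ is the unique minimizer exactly when $c<R_t$, whereas $k(c)=t$ exactly when $c<D_t(1-m_t^-)$. So $\min(R_t,D_t)=D_t(1-m_t^-)$. This gives $m=\theta(p,q)$ and proves Lemma 1.

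*Proposition 3.* We have
$$
\langle H_t,r\rangle=\int_0^{D_t}\sum_sr_s\mathbf 1\{H_t(s)\ge D_t-c\}\,dc=\int_0^{D_t}S_0^{\rm T}(k(c))\,dc,
$$
which is (1).

In continuous time, any minimizer $u$ gives a supergradient $-S_0(u)$ of the concave function $V$. The minimizer is thus unique for all but countably many $c$. For these $c$, the minimizers on the schedules converge to it, by compactness and continuity. The minima defining $D_t$ also converge, and dominated convergence concludes.

*Corollary 2.* In each population, (3) holds given $X$ with $\theta=m(X_M)$. It is linear in the baseline, so it also holds given $X_M$. By Lemma 1, the trial curves given $X_M$ identify $m(X_M)$. By absolute continuity, they do so almost everywhere in the target. Apply Proposition 3 and average. ∎

### A.3 Proposition 4

Fix $t$ and drop it from the notation. Let $\delta_a=\|\hat S_a-S_a\|_\infty$ and $\eta=\delta_0+\delta_1$. With $V$ defined by the minimum in (6), we have $|V-\hat V|\le\eta$ on $[0,1]$.

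For $0\le u\le K$, set $W(u)=\sum_{s\le u}p_sH(s)$. Then
$$
W(u)=\max_{0\le c\le D}\{V(c)-(D-c)S_0(u)\}. \tag{7}
$$
Indeed, by (6) the expression in braces is at most $W(u)$, with equality when $D-c=H(u+1)$.

We claim that $W(u)\le\hat W(u)+2\eta+\delta_0$. If $u\le j$, then $W(u)=0$ by (5). Suppose $u>j$. From $\hat D\hat S_0(j)\le\hat S_1(j)$, $\hat D\le1$ and (5), we get $(\hat D-D)S_0(j)\le\eta$. Hence $(\hat D-D)S_0(u)\le\eta$. Let $c$ attain (7).

- If $c>\hat D$, then $\hat V(c)<0$, so $W(u)\le V(c)\le\eta$.
- If $c\le\hat D$, then $\hat W(u)\ge\hat V(c)-(\hat D-c)\hat S_0(u)\ge W(u)-2\eta-\delta_0$.

This proves the claim, and the reverse inequality holds by symmetry. The tail sums $B(u)=\sum_{s>u}p_sH(s)=S_1(t)-W(u)$ therefore satisfy $|B(u)-\hat B(u)|\le3\eta$.

The mean of a nondecreasing $[0,1]$-valued function changes by at most the uniform distance between the two survival curves. Applying this to $s\mapsto\hat H(s)\mathbf 1\{s>u\}$ gives
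$$
\Big|\sum_{s>u}p_s\big(H(s)-\hat H(s)\big)\Big|\le3\eta+\delta_0\le4\eta.
$$
With $w_0=0$, summation by parts yields
$$
|\langle H-\hat H,r\rangle|=\Big|\sum_{u=0}^K(w_{u+1}-w_u)\sum_{s>u}p_s\big(H(s)-\hat H(s)\big)\Big|\le4\eta\|w\|_{\rm BV}.
$$
Finally, $|\langle\hat H,r-\hat r\rangle|\le\|\hat S_0^{\rm T}-S_0^{\rm T}\|_\infty$. ∎

### A.4 Theorem 2

Write $L_t=q_t/p_t$. Call visit $t<K$ *removable* for $(p,q)$ if, for every $r$, deleting it leaves the generalized survival at the other visits unchanged.

**Existence.** Assumptions 1–4 follow from Theorem 1 and (4).

If $L_t=L_{t+1}$, the point $(S_0(t),S_1(t))$ lies on the segment joining its two neighbors. At any later horizon, it can be omitted from both minima in (1). So visit $t$ is removable.

Under the hypotheses of Assumption 5, redistribute $q_t+q_{t+1}$ in proportion to $(p_t,p_{t+1})$. This makes visit $t$ removable, leaves the merged law unchanged, and moves $S_1$ by at most $\delta$. By Proposition 4, deleting the visit from the original curves changes the prediction by at most $4(K+1)C\delta$.

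**Uniqueness.** We first prove the deletion lemma.

**Lemma 2.** Under Assumptions 1–5, visit $t<K$ is removable whenever $L_t\le L_{t+1}$.

*Proof.* If $L_t=L_{t+1}$, this follows from Assumption 5 with $C=\max_s r_s/p_s$ and $\varepsilon$ arbitrary.

Removability depends on $(p,q)$ only through $\tau(p,q)$. To see this, let $\pi$ merge periods $t$ and $t+1$. Suppose that $t$ is removable for $(p,q)$ and that $\tau(p',q')=\tau(p,q)$. Then $\pi q'=\mathcal G(\pi p,\pi q;\pi p')$, so $\tau(\pi p',\pi q')=\tau(\pi p,\pi q)$. The two pairs thus give the same predictions, both before and after deletion.

Let $(H_u)$ be the sequence given by Theorem 1. Put $M(s,t)=H_{t-1}(s)-H_t(s)\ge0$, so that $q_t=\sum_sp_sM(s,t)$. Call period $t$ *isolated* if $M(s,t)=0$ for all $s\ne t$.

*Step 1: the lemma holds if period $t$ is not isolated.* Multiply $p_t$ by $\epsilon\in(0,1]$, renormalize, and generate the treated law with the same $(H_u)$. As $\epsilon\to0$, $L_t$ tends to infinity while $L_{t+1}$ stays bounded. For some $\epsilon$ they are equal, and the visit is removable. The effect curve has not changed, so the visit is removable for $(p,q)$.

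*Step 2: if periods $t$ and $t+1$ are both isolated, then $L_{t+1}\le L_t$.* With $d=H_{t-1}(t)$, isolation gives $L_t=d-H_{t+1}(t)$ and $L_{t+1}=d-H_{t+1}(t+1)$. The claim follows because $H_{t+1}$ is nondecreasing.

*Step 3: period $t$ is isolated and $L_t<L_{t+1}$.* Fix $r$. Insert a visit at a fixed date inside period $t$, splitting it into periods $a$ and $b$ with
$$
p_a=\epsilon p_t,\qquad q_a=\epsilon q_t/2,\qquad r_a=\epsilon r_t .
$$
For small $\epsilon$ we have $L_a<L_b<L_{t+1}$. Let $M'$ be the matrix on the refined schedule.

We claim that period $a$ is isolated. Otherwise, by Step 1, the inserted visit is removable. For every refined baseline $r'$, the generalized mass of $a\cup b$ is then $M(t,t)(r'_a+r'_b)$. Hence $M'(s,a)=0$ for $s\notin\{a,b\}$. Since $M'(s,a)$ is constant over the periods $s$ after $a$, also $M'(b,a)=0$. So $a$ is isolated after all.

By Step 2, period $b$ is not isolated. By Step 1, the original visit $t$, which ends period $b$, is removable from the refined schedule.

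Now perform three operations: insert the new visit, delete visit $t$, and delete the new visit. The second changes nothing at the remaining visits. In the first and third, the two proportions in Assumption 5 are at most $\epsilon$, and the ratio of target to trial baseline is at most $\max_sr_s/p_s$. The changes they cause thus tend to zero with $\epsilon$. The overall operation is the deletion of visit $t$ from the original data, which does not depend on $\epsilon$. It therefore changes nothing. ∎

Let $\tau$ satisfy Assumptions 1–5. We show by induction on $K$ that it is equivalent to $\theta$ on all schedules with $K$ visits. The case $K=1$ is Corollary 1.

Let $K\ge2$ and fix $(p,q)$. By induction, both measures give the same $H_1,\dots,H_{K-1}$. Let $\mathcal C$ and $\mathcal C^*$ be the next descents for $\tau$ and $\theta$ respectively. By (4), period $K$ is isolated at the point of $\mathcal C^*$ with parameter $m_K$ exactly when $m_K\le-\theta_{K-1}^-$. Let $h^*$ be the point with $m_K=-\theta_{K-1}^-$, and let $\mathcal C^{**}$ be the set of points strictly below it.

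*We claim that $\mathcal C^{**}\subset\mathcal C$.* Take $g\in\mathcal C^{**}$. Multiply $p_K$ by a small $\epsilon$, renormalize, and generate a treated law from $(H_1,\dots,H_{K-1},g)$. Period $K$ is not isolated, so $L_K>L_{K-1}$ for small $\epsilon$. By Lemma 2, visit $K-1$ is removable for both measures. By induction, the two measures agree on this pair at visit $K$, for every target. They also agree at earlier visits, again by induction. Hence $g\in\mathcal C$.

Let $h\in\mathcal C^*$ and $h'\in\mathcal C$ be the vectors fitted to the original $(p,q)$, so that $\langle h,p\rangle=\langle h',p\rangle$.

- If $h\in\mathcal C^{**}$, both vectors lie on $\mathcal C$, and so $h=h'$.
- Otherwise $h\ge h^*$. For every $g\in\mathcal C^{**}$ we have $\langle h',p\rangle>\langle g,p\rangle$, so $h'\ge g$ by comparability. Letting $g\to h^*$ gives $h'\ge h^*$. Both $h$ and $h'$ now lie between $h^*$ and $H_{K-1}$, which differ only in coordinate $K$. Their inner products with $p$ agree, so $h=h'$. ∎

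### A.5 Proposition 1

*Without Assumption 3.* Take $\tau_t=S_1(t)$, for which $\mathcal G(p,q;r)=q$.

*Without Assumption 5.* At visit $t$, lower coordinates $1,\dots,t+1$ to zero in that order. By Theorem 1, Assumptions 1–4 hold. This rule allows $H_2=(\tfrac14,1,1)$, which (4) does not.

*Without Assumption 4.* At visit $t$, first lower coordinate $t$ to zero. Then lower coordinates $1,\dots,t-1$ to zero by a common factor, and finally lower the last coordinate. Assumptions 1–3 hold. The rule allows $H_2=(\tfrac12,0,1)$, which (4) does not. It remains to check Assumption 5.

Suppose $L_t=L_{t+1}=L$, and let $d=H_{t-1}(t)$. With or without visit $t$, the coordinates for periods $t$ and $t+1$ end at $(d-L)^+$. If $L\le d$, nothing else moves. If $L>d$, the other coordinates follow the same path until the same value $S_1(t+1)$ is reached. Later steps treat the two coordinates alike, so visit $t$ is removable.

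Next let $x=(p_sH_{t-1}(s))_{s<t}$, $z=\sum_{s>t}p_sH_{t-1}(s)$ and $y=S_1(t)$. Step $t$ of the rule replaces $z$ by $\min(z,y)$. It retracts $x$ radially onto the $\ell^1$ ball of radius $(y-z)^+$, and gives the rest of the mass $y$ to period $t$. These operations are Lipschitz in $\ell^1$ with absolute constants. For fixed $p$ and $r\le Cp$, the prediction is therefore Lipschitz in $q$, with a constant depending only on $K$ and $C$. Assumption 5 follows as in A.4. ∎

### A.6 Proposition 2

*Part 1.* Otherwise Corollary 1 would determine the prediction at both visits, giving the fifth row of Table 1. That row is not a survival curve.

*Part 2.* By Corollary 1, $\tau_1=f(\theta_1)$ with $f$ injective. Subtracting a constant, assume $f(0)=0$. Take two equal strata with baseline risks $u,v$ and with $\theta_1$ equal to $x$ and $0$. The marginal value of $\theta_1$ is $\alpha x$ for $x<0$ and $\beta x$ for $x>0$, where
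$$
\alpha=\frac{u}{u+v},\qquad\beta=\frac{1-u}{2-u-v}.
$$
Collapsibility would give a weight $\lambda(u,v)$ with $f(\alpha x)=\lambda f(x)$ for $x<0$ and $f(\beta x)=\lambda f(x)$ for $x>0$. Then $\alpha$ would determine $\lambda$, which would determine $\beta$. But $(u,v)=(0.1,0.2)$ and $(0.2,0.4)$ have the same $\alpha$ and different $\beta$.

*Part 3.* Suppose that $\tau_2$ is logic-respecting. The set $Z$ of pairs $(p,q)$ at which $\tau_2$ takes its null value is then convex, and it contains every pair $(p,p)$.

Fix $p$. When $q_1=p_1$, the map $S_1(2)\mapsto\tau_2$ is continuous and injective, so it takes values on both sides of the null value. By continuity, the same holds for slightly larger $q_1$. Hence $(p,p+e)\in Z$ for some $e$ with $e_1>0$.

Fix a small $\gamma>0$. For $r$ near $p$, put $\lambda=\gamma(1-r_1)/e_1$ and write $r=\lambda p+(1-\lambda)r'$ with $r'\in\Delta_2$. Mixing $(p,p+e)$ with $(r',r')$ shows that $(r,r+\lambda e)\in Z$. All these pairs have survival ratio $1-\gamma$ at the first visit. By Corollary 1 they share one effect curve, with $H_1=(0,1-\gamma)$.

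Their treated survival at the second visit is $r_3+\kappa(r_2+r_3)$, where $\kappa=\gamma e_3/e_1$. So $H_2=(0,\kappa,1+\kappa)$. The condition $0\le H_2\le H_1$ then requires both $\kappa\ge0$ and $1+\kappa\le1-\gamma$, a contradiction. ∎
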